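\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\argmin}{arg\,min}

\begin{document}
\title{As Calm as It Gets: Sharp Limits on Calmness\\ beyond Polyhedral Seminorms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Many recovery methods return $S(A)=\argmin_{Ax=b}\Omega(x)$ for a seminorm $\Omega$. When $\Omega$ is polyhedral, Gutierrez, Lerman and Stewart proved that $S$ is calm, a pointwise Lipschitz property, at every full-rank $A$ with positive minimum value. We show that no seminorm combines this property with the robust recovery of two atoms of a continuous dictionary from underdetermined measurements. For example, suppose that $\Omega$ recovers all $n_1\times n_2$ matrices of rank at most two from a nonempty open set of measurement matrices with $m<n_1n_2$ rows. Then calmness fails at some full-rank measurement matrix with $m$ rows. This obstruction is sharp in two ways. First, rank-one matrices can be recovered from $O(n_1+n_2)$ measurements by a norm that is calm everywhere. Second, every semialgebraic seminorm has arbitrarily small perturbations that are calm at every full-rank matrix up to a prescribed, arbitrarily slowly growing factor. The obstruction comes from a structure theorem for calm seminorms, which also characterizes them among strictly convex norms of finite curvature.
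\end{abstract}

\section{Introduction}
A structured signal in $\R^n$ is commonly reconstructed from $m<n$ linear measurements by solving
\begin{equation}\label{eq:problem}
\min_{Ax=b}\Omega(x),
\end{equation}
where the seminorm $\Omega$ is chosen to fit the structure. The $\ell_1$ norm serves for sparse vectors and the nuclear norm for matrices of low rank. More generally, atomic norms serve for short sums of elements, called atoms, of a dictionary \cite{CRPW}. The matrix $A$ is rarely known exactly, so one would like an error of size $\eps$ in $A$ to move the solutions by $O(\eps)$.

Herman and Strohmer \cite{HS} bounded the effect of such errors on $\ell_1$ recovery under a restricted isometry assumption. Gutierrez, Lerman and Stewart \cite{GLS} proved a local estimate, known as calmness, which asks only that $A$ have full rank and that the minimum be positive. Their theorem applies to seminorms with a polyhedral unit ball, and they left the other seminorms open.

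Recent work on nonpolyhedral regularizers gives criteria for the stability of a given regularizer at a given instance. Cui, Hoheisel, Nghia and Sun \cite{CHNS} treat Lipschitz stability of regularized least squares. Nghia and coauthors \cite{NP,NPVV} characterize isolated calmness. They show that it is equivalent to uniqueness of the solution for convex piecewise linear-quadratic regularizers, but not in general. The regularizer, however, is ours to choose, as is emphasized in \cite{TGV}. If the nuclear norm is not calm, one can look for another norm that recovers the same signals and is calm. We therefore ask which seminorms satisfy the theorem of \cite{GLS}, and which signals those seminorms can recover.

We prove four results. Recovery is called robust when it persists under small changes of $A$.
\begin{enumerate}
\item \emph{Structure.} At any point where a calm seminorm is positive, and in any direction, either the seminorm is affine on a short segment, or it curves quadratically and has a locally polyhedral directional derivative. For strictly convex norms of finite curvature this condition is also sufficient (Theorem~\ref{thm:structure} and Corollary~\ref{cor:strict}).
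\item \emph{Two atoms are impossible.} Suppose that a dictionary contains a $C^1$ curve, every arc of which spans $\R^n$. A seminorm that robustly recovers the combinations of two atoms from $m<n$ measurements fails to be calm at some full-rank $m\times n$ matrix (Theorem~\ref{thm:two}). This covers matrices and tensors of rank two, and pairs of sinusoids. No symmetry or regularity of the seminorm is assumed, and $m$ may be as large as $n-1$.
\item \emph{One atom is possible.} If the atoms form a symmetric closed smooth submanifold of the sphere, then calm norms recover single atoms essentially as well as the atomic norm does (Theorem~\ref{thm:one}).
\item \emph{Every weaker modulus is possible.} For a semialgebraic seminorm, adding an arbitrarily small multiple of a suitable norm gives any prescribed modulus larger in order than $\eps$, such as $\eps\log\log(1/\eps)$, at every full-rank matrix (Theorem~\ref{thm:almost}). Robust recovery is preserved.
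\end{enumerate}
Thus, for low-rank recovery, the linear modulus is attainable at all full-rank matrices in rank one. In every higher rank it is unattainable, while all moduli of larger order are attainable. As in \cite{GLS}, the estimates are local, and their neighborhoods depend on the instance.

Section~\ref{sec:background} fixes the terminology and collects our tools. Section~\ref{sec:main} states and proves the theorems. Section~\ref{sec:conclusion} shows that the obstruction disappears if the seminorm is tailored to one matrix and calmness is required only nearby, and it lists what remains open.

\section{Background}\label{sec:background}
Throughout, $n\ge2$ and $1\le m\le n$. We write $\norm{\cdot}$ for the Euclidean norm of a vector and the spectral norm of a measurement matrix, $d$ for Euclidean distance, and $P_L$ for the orthogonal projection onto a subspace $L$. The positive constants $C$ and $c$ may change from line to line and may depend on all objects that have been fixed.

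\subsection{The Solution Map and Calm Seminorms}
Let $S_\Omega(A,b)$ be the solution set of \eqref{eq:problem}. It is nonempty whenever $Ax=b$ is solvable. We omit $\Omega$ and $b$ when they are fixed.

\begin{definition}
The map $S$ is \emph{calm} at $(A_0,x_0)$, where $x_0\in S(A_0)$, if
\[
d(x,S(A_0))\le C\norm{A-A_0}
\]
for all $A$ near $A_0$ and all $x\in S(A)$ near $x_0$. When $\Omega(x_0)>0$, we say that $\Omega$ is \emph{$m$-calm at $x_0$} if this holds, with $b=A_0x_0$, for every full-rank $A_0\in\R^{m\times n}$ for which $x_0$ is a solution. The seminorm is \emph{calm} if it is $m$-calm at every such $x_0$ for every $m$.
\end{definition}
In these terms, the theorem of \cite{GLS} says that polyhedral seminorms are calm.

\subsection{Subgradients and Remainders}
The subdifferential $\partial\Omega(x)$ consists of the vectors $u$ with $\ip{u}{\cdot}\le\Omega$ and $\ip ux=\Omega(x)$. In particular, subgradients are uniformly bounded. A feasible $x$ solves \eqref{eq:problem} if and only if some $u\in\partial\Omega(x)$ is orthogonal to $\ker A$. The directional derivative and the remainder at $x$ are
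\[
\Omega'(x;y)=\max_{u\in\partial\Omega(x)}\ip uy,
\qquad
R_x(y)=\Omega(x+y)-\Omega(x)-\Omega'(x;y)\ge0 .
\]
Homogeneity gives
\begin{equation}\label{eq:radial}
\Omega'(x;y+\lambda x)=\Omega'(x;y)+\lambda\Omega(x),
\qquad
R_x(y+\lambda x)=(1+\lambda)R_x\Big(\frac{y}{1+\lambda}\Big),
\end{equation}
the first for all real $\lambda$ and the second for $\lambda>-1$. We say that $\Omega$ has \emph{finite curvature at $x$} if $R_x(y)=O(\norm y^2)$ as $y\to0$. This allows kinks. For instance, it holds everywhere for polyhedral seminorms and for sums $\sum_i\norm{D_ix}$.

The following lemma removes the perturbed matrix from the definition of calmness.

\begin{lemma}\label{lem:residual}
Let $A_0$ have full rank, let $L=\ker A_0$, and let $x_0\in S(A_0)$ with $\Omega(x_0)>0$. Set
\[
e(x,u)=d(x-x_0,L)+\norm{P_Lu}.
\]
\begin{enumerate}
\item[(a)] If $A$ is near $A_0$ and $x\in S(A)$ is near $x_0$, then $e(x,u)\le C\norm{A-A_0}$ for some $u\in\partial\Omega(x)$.
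\item[(b)] $S$ is calm at $(A_0,x_0)$ if and only if $d(x,S(A_0))\le Ce(x,u)$ for all $x$ near $x_0$ and all $u\in\partial\Omega(x)$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), choose $u=A^Tq\in\partial\Omega(x)$. The vector $q$ is bounded because $A_0$ has full rank. The claim follows from $A_0(x-x_0)=(A_0-A)x$ and $P_Lu=P_L(A-A_0)^Tq$.

Part (a) gives the ``if'' half of (b). For the other half, take $x$ near $x_0$ and $u\in\partial\Omega(x)$. We may assume that $e=e(x,u)$ is small. Write $u=A_0^Tq+P_Lu$. Since $\norm u\ge\Omega(x)/\norm x\ge c$, we have $\norm q\ge c$. Also $b\ne0$, since the minimum is positive. Define
\[
A'=A_0+\frac{q\,(P_Lu)^T}{\norm q^2},\qquad b'=A'x,\qquad
A=\Big(I+\frac{(b-b')\,b'^T}{\norm{b'}^2}\Big)A'.
\]
Then $A'^Tq=u$ and $\norm{b-b'}\le Ce$. Hence $\norm{A-A_0}\le Ce$, $Ax=b$, and $u$ is orthogonal to $\ker A=\ker A'$. So $x\in S(A)$, and calmness gives the inequality.
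\end{proof}

\subsection{Robust Recovery}
\begin{definition}
A seminorm $\Omega$ \emph{robustly recovers} a nonempty set $\Sigma\subset\R^n$ at a full-rank matrix $A_0$ if there is a neighborhood of $A_0$ in which $S(A,Ax)=\{x\}$ for all $x\in\Sigma$.
\end{definition}
The usual uniform recovery guarantees are robust, because restricted isometry conditions are open. For example, with high probability the nuclear norm robustly recovers the $n_1\times n_2$ matrices of rank at most $r$ at a Gaussian matrix with $O(r(n_1+n_2))$ rows \cite{CP}. We use the following reformulation, a version of which for sparse vectors appears in \cite{LJG}.

\begin{lemma}\label{lem:sharp}
The seminorm $\Omega$ robustly recovers $\Sigma$ at $A_0$ if and only if there is $\kappa>0$ such that
\begin{equation}\label{eq:sharp}
\Omega(x+h)\ge\Omega(x)+\kappa\norm h\qquad\text{for all }x\in\Sigma,\ h\in\ker A_0 .
\end{equation}
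\end{lemma}

\begin{proof}
Each $h\in\ker A$ lies within $C\norm{A-A_0}\norm h$ of $\ker A_0$. As $\Omega$ is Lipschitz, \eqref{eq:sharp} implies robust recovery.

Conversely, let $h\in\ker A_0$ be a unit vector and let $\norm{h'-h}\le\tau$. Then $h'$ lies in the kernel of $A_0(I-h'h'^T/\norm{h'}^2)$, a matrix within $C\tau$ of $A_0$. For a small fixed $\tau$, robust recovery thus gives $\Omega'(x;h')\ge0$ for all $x\in\Sigma$. Let $Z=\{\Omega=0\}$ and $\bar x=P_{Z^\perp}x$. If $\bar x\ne0$, the choice $h'=h-\tau\bar x/\norm{\bar x}$ gives $\Omega'(x;h)\ge\tau\Omega(\bar x)/\norm{\bar x}\ge c$. If $\bar x=0$, then $\Omega(x+\cdot)=\Omega$, which is a norm on $\ker A_0$ by uniqueness of the solution. Both cases yield \eqref{eq:sharp}.
\end{proof}

By convexity, \eqref{eq:sharp} is equivalent to $\Omega'(x;h)\ge\kappa\norm h$ for the same $x$ and $h$. By the triangle inequality, it implies $\Omega(h)\ge\kappa\norm h$ on $\ker A_0$.

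\subsection{Locally Polyhedral Functions}
A convex function $f:\R^k\to\R$ is \emph{polyhedral near $w$} if it agrees near $w$ with a maximum of finitely many affine functions. It is \emph{conic at $w$} if $f(w+z)=f(w)+f'(w;z)$ for all small $z$. The first property implies the second. The following converse is a local form of classical characterizations of polyhedra \cite{Klee,Mirkil}.

\begin{lemma}\label{lem:conic}
If $f$ is conic at every point of a neighborhood of $w$, then $f'(w;\cdot)$ is a maximum of finitely many linear functions. In particular, $f$ is polyhedral near $w$.
\end{lemma}

\begin{proof}
We use induction on $k$, the case $k=1$ being clear. The sublinear function $g=f'(w;\cdot)$ is conic at all points near $0$, and so everywhere by homogeneity. Let $v$ be a unit vector. Apply the induction hypothesis to $g$ on the hyperplane $v+v^\perp$, and use $g'(v;z+\lambda v)=g'(v;z)+\lambda g(v)$. This shows that $g'(v;\cdot)$ is a finite maximum of linear functions on $\R^k$. It is at most $g$ everywhere and equals $g$ near $v$. By compactness of the sphere, $g$ is the maximum of finitely many of the functions $g'(v;\cdot)$.
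\end{proof}

\subsection{Verdier Stratifications}
A seminorm is \emph{semialgebraic} if its graph is a finite union of sets defined by finitely many polynomial equations and inequalities. Examples are isotropic total variation, group norms, and the nuclear norms of matrices and tensors. We need the following consequence of the existence of Verdier stratifications \cite{Verdier,Loi}.

\begin{theorem}\label{thm:verdier}
Every semialgebraic set $Y$ has a finite partition into embedded $C^3$ submanifolds with the following property. Let $T_q$ be the tangent space at $q\in Y$ of the piece containing $q$. For each $p\in Y$ there is $C$ such that $d(\xi,T_q)\le C\norm{q-p}\norm\xi$ for all $\xi\in T_p$ and all $q\in Y$ near $p$.
\end{theorem}

\section{The Main Theorems and their Proofs}\label{sec:main}
Fix $x$ with $\Omega(x)>0$. We call a direction $w\in\R^n$ \emph{flat} at $x$ if $R_x(tw)=0$ for all small $t>0$. We call it \emph{regular} at $x$ if $\Omega'(x;\cdot)$ is polyhedral near $w$ and
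\[
\liminf_{t\downarrow0,\ w'\to w}\frac{R_x(tw')}{t^2}>0 .
\]
By \eqref{eq:radial}, neither property changes when $w$ is multiplied by a positive number or shifted by a multiple of $x$.

\begin{theorem}\label{thm:structure}
Let $\Omega$ be a seminorm on $\R^n$ and let $\Omega(x_0)>0$.
\begin{enumerate}
\item[(a)] If $\Omega$ is $(n-1)$-calm at $x_0$, then every direction is flat or regular at $x_0$.
\item[(b)] Suppose that every direction is flat or regular at $x_0$ and that $\Omega$ has finite curvature at $x_0$. Then $\Omega$ is $(n-1)$-calm at $x_0$. Moreover, for every $m$, the map $S$ is calm at $(A_0,x_0)$ whenever $A_0$ has full rank and $S(A_0)=\{x_0\}$.
\end{enumerate}
\end{theorem}

A norm is strictly convex if its unit sphere contains no segment.

\begin{corollary}\label{cor:strict}
Let $\Omega$ be a strictly convex norm with finite curvature at every $x\ne0$. Then $\Omega$ is calm if and only if, for every $x\ne0$, the set $\partial\Omega(x)$ is a polytope and there is $c_x>0$ with $R_x(y)\ge c_x\norm y^2$ for all small $y\perp x$.
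\end{corollary}

This includes the Euclidean norm, at which the method of \cite{GLS} stops. In the other direction, Theorem~\ref{thm:structure} rules out the complex $\ell_1$ norm, group norms and isotropic total variation, as soon as they have two nonscalar blocks.

\begin{corollary}\label{cor:sums}
The seminorm $\Omega(x)=\sum_i\norm{D_ix}$ is not calm if two of the matrices $D_i$ have rank at least two and different kernels.
\end{corollary}

Our central result concerns all seminorms at once. Call a $C^1$ curve $a:(0,1)\to\R^n$ \emph{spanning} if $a(J)$ spans $\R^n$ for every nonempty open interval $J\subset(0,1)$.

\begin{theorem}\label{thm:two}
Let $a_1,a_2$ be spanning curves in $\R^n$, possibly equal, and let
\[
\Sigma=\{a_1(\theta)+s\,a_2(\eta)\mid \theta,\eta\in(0,1),\ 0\le s\le1\}.
\]
Suppose that a seminorm $\Omega$ robustly recovers $\Sigma$ at some full-rank $A_0\in\R^{m\times n}$ with $m<n$. Then for a dense set of $\theta$ we have $\Omega(a_1(\theta))>0$, and $\Omega$ is not $m$-calm at $a_1(\theta)$.
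\end{theorem}

An analytic curve is spanning when its coordinates are linearly independent functions. One example is the curve of rank-one $n_1\times n_2$ matrices with entries $\theta^{\,i}\theta^{\,n_1j}$, where $0\le i<n_1$ and $0\le j<n_2$. So the theorem applies to matrices of rank at most two, and in the same way to tensors. Another example is $(\cos j\theta,\sin j\theta)_{j=1}^k$ on any interval. So the theorem applies to two sinusoids, however well their frequencies are separated.

The next two theorems show that neither the number of atoms nor the conclusion can be improved.

\begin{theorem}\label{thm:one}
Let $\D=-\D$ be a compact smooth submanifold, without boundary, of the Euclidean unit sphere. Let $\Omega$ be a seminorm that equals $1$ on $\D$. For every $\delta>0$ there is a calm norm $\widetilde\Omega$ such that
\[
\widetilde\Omega'(p;h)\ge\Omega'(p;h)-\delta\norm h\qquad\text{for all }p\in\D,\ h\in\R^n .
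\]
Consequently, $\widetilde\Omega$ robustly recovers the multiples of elements of $\D$ at every full-rank matrix at which $\Omega$ satisfies \eqref{eq:sharp} on $\D$ with $\kappa>\delta$.
\end{theorem}

With $\Omega$ the nuclear norm, this gives a calm norm that robustly recovers rank-one matrices from $O(n_1+n_2)$ measurements.

\begin{theorem}\label{thm:almost}
Let $\Omega$ be a semialgebraic seminorm, and let $\omega$ be a positive function with $\omega(\eps)/\eps\to\infty$ as $\eps\downarrow0$. There is a norm $N$, of class $C^1$ away from the origin, with the following property. For every $\delta>0$, every full-rank $A_0$ and every $b$, the solution map of $\Omega+\delta N$ is single-valued near $A_0$, and
\[
\norm{S(A)-S(A_0)}\le\omega(\norm{A-A_0})
\]
for all $A\ne A_0$ sufficiently close to $A_0$.
\end{theorem}

By Lemma~\ref{lem:sharp}, if $\Omega$ robustly recovers $\Sigma$ at some matrix, then so does $\Omega+\delta N$ for small $\delta$. For the nuclear norm $\norm\cdot_*$ and a H\"older modulus, the perturbation can be written in terms of the Schatten norm $\norm\cdot_p$ and the Frobenius norm $\norm\cdot_F$.

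\begin{proposition}\label{prop:schatten}
Let $1<p\le2$, $\delta>0$ and $\Omega(X)=\norm X_*+\delta(\norm X_p+\norm X_F)$. For every full-rank $A_0$ and every $b$, we have $\norm{S(A)-S(A_0)}_F\le C\norm{A-A_0}^{1/p}$ for $A$ near $A_0$.
\end{proposition}

Sections~\ref{sec:nec} and~\ref{sec:suff} prove Theorem~\ref{thm:structure} and its corollaries. Section~\ref{sec:two} deduces Theorem~\ref{thm:two} from part (a), and Section~\ref{sec:one} deduces Theorem~\ref{thm:one} from Corollary~\ref{cor:strict}. Section~\ref{sec:almost} proves the last two statements.

\subsection{Calmness Makes Every Direction Flat or Regular}\label{sec:nec}
We prove Theorem~\ref{thm:structure}(a). Write $\phi=\Omega'(x_0;\cdot)$ and $R=R_{x_0}$, and let $w$ be a direction that is not flat. After shifting by a multiple of $x_0$ and scaling, we may assume that $\phi(w)=0$ and $\norm w=1$. These operations also do not affect whether $\phi$ is conic at $w$.

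Choose $A_0\in\R^{(n-1)\times n}$ with kernel $\R w$, and set $b=A_0x_0$. Since $\phi(w)=0$, some subgradient at $x_0$ is orthogonal to $w$, so $x_0\in S(A_0)$. Since $w$ is not flat, $\Omega(x_0+tw)>\Omega(x_0)$ for all $t>0$. Thus $S(A_0)\subset\{x_0-tw\mid t\ge0\}$. For small $t>0$, small $z\perp w$ and $u\in\partial\Omega(x_0+tw+z)$, Lemma~\ref{lem:residual}(b) now gives
\[
t\le C(\norm z+|\ip uw|).
\]
Hence, for a small $\gamma>0$, we have $|\ip uw|\ge\gamma t$ whenever $tw+z$ belongs to the open convex set
\[
K=\{tw+z\mid z\perp w,\ \norm z<\gamma t,\ t<\gamma\}.
\]

We claim that $\ip uw$ is positive there. At a given point its sign does not depend on $u$, because the subdifferential is convex. The sign is locally constant, because $\partial\Omega$ is bounded and has a closed graph. On the axis $z=0$ it is positive, because $t\ip uw\ge\Omega(x_0+tw)-\Omega(x_0)>0$. As $K$ is connected, the claim follows. The subgradient inequality then gives
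\begin{equation}\label{eq:monotone}
\Omega(x_0+y+sw)\ge\Omega(x_0+y)+\gamma s\ip yw\qquad(y\in K,\ s\ge0).
\end{equation}

Replace $(y,s)$ by $(\tau y,\tau s)$, subtract $\Omega(x_0)$, divide by $\tau$ and let $\tau\downarrow0$. We obtain $\phi(y+sw)\ge\phi(y)$ for all $y$ in the open cone generated by $K$. Sublinearity and $\phi(w)=0$ give the reverse inequality, so on this cone
\begin{equation}\label{eq:invariant}
\phi(y+sw)=\phi(y)\qquad(s\ge0).
\end{equation}
For every small $z\in\R^n$ it follows that
\[
\phi(w+z)=(1+s)\,\phi\Big(w+\frac z{1+s}\Big)\longrightarrow\phi'(w;z)\qquad(s\to\infty).
\]
So $\phi$ is conic at $w$.

Next, apply \eqref{eq:monotone} and \eqref{eq:invariant} with $y=t(w'-w/2)$ and $s=t/2$, where $w'$ is near $w$ and $t>0$ is small. This gives
\[
R(tw')\ge R(y)+\frac{\gamma t}2\ip yw\ge\frac{\gamma t^2}8 ,
\]
which is the required quadratic growth. It also shows that no direction near $w$ is flat. The preceding argument therefore applies to all those directions, and $\phi$ is conic at each of them. By Lemma~\ref{lem:conic}, $\phi$ is polyhedral near $w$. Thus $w$ is regular. \qed

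\subsection{The Converse Holds under Finite Curvature}\label{sec:suff}
We prove Theorem~\ref{thm:structure}(b), with $\phi$ and $R$ as above. Let $x_0\in S(A_0)$ and $L=\ker A_0$. Assume that $\dim L=1$ or that $S(A_0)=\{x_0\}$. If calmness fails, Lemma~\ref{lem:residual}(b) gives $x_j\to x_0$ outside $S(A_0)$ and $u_j\in\partial\Omega(x_j)$ such that
\begin{equation}\label{eq:failure}
e(x_j,u_j)=o\big(d(x_j,S(A_0))\big).
\end{equation}
Write $x_j=x_0+t_jw_j$ with $t_j>0$ and $\norm{w_j}=1$, and pass to a subsequence with $w_j\to w$. By \eqref{eq:failure}, $w\in L$ and $\ip{u_j}w=o(t_j)$. Convexity gives $\phi(w_j)\le\ip{u_j}{w_j}\to0$, and optimality of $x_0$ gives $\phi(w)\ge0$. Hence $\phi(w)=0$.

If $w$ is flat, then $S(A_0)$ contains a segment from $x_0$ in the direction $w$. In that case $L=\R w$, and $d(x_j,S(A_0))=d(x_j-x_0,L)$ for large $j$. This contradicts \eqref{eq:failure}.

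So $w$ is regular. There are $\rho>0$ and a sublinear $\psi$ with $\phi(w+z)=\psi(z)$ for $\norm z\le2\rho$. Put $z_j=w_j-w$. For large $j$, quadratic growth gives
\[
\ip{u_j}{w+z_j}\ge\frac{\Omega(x_j)-\Omega(x_0)}{t_j}\ge\psi(z_j)+ct_j .
\]
If $z_j\ne0$, put $\lambda=\rho/\norm{z_j}$. Finite curvature and $R\ge0$ give
\[
t_j\lambda\ip{u_j}{z_j}\le\Omega(x_j+t_j\lambda z_j)-\Omega(x_j)\le t_j\lambda\psi(z_j)+Ct_j^2 .
\]
Thus $\ip{u_j}{z_j}\le\psi(z_j)+Ct_j\norm{z_j}$, which is also true when $z_j=0$. Subtracting yields $\ip{u_j}w\ge(c-o(1))t_j$, a contradiction. \qed

\begin{proof}[Proof of Corollary~\ref{cor:strict}]
For a strictly convex norm, solutions are unique and the only flat directions at $x$ are the multiples of $x$. By Theorem~\ref{thm:structure}, $\Omega$ is therefore calm if and only if, at each $x\ne0$, all other directions are regular. If they are, then $\Omega'(x;\cdot)$ restricted to $x^\perp$ is conic at every point. Lemma~\ref{lem:conic} at the origin and \eqref{eq:radial} show that $\partial\Omega(x)$ is a polytope. Compactness of the unit sphere of $x^\perp$ gives the lower bound on $R_x$. The reverse implication follows from \eqref{eq:radial}.
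\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sums}]
Label the two matrices so that some $x$ has $D_1x=0$ and $D_2x\ne0$. Choose $w$ with $D_2w\notin\R D_2x$. The second summand has positive remainder along $w$, so $w$ is not flat. The function $\Omega'(x;\cdot)$ is the sum of $\norm{D_1\cdot}$ and a convex function. Since $D_1$ has rank at least two, this sum is not affine on any open set. So $w$ is not regular either, and Theorem~\ref{thm:structure}(a) applies.
\end{proof}

\subsection{Calm Seminorms Do Not Recover Two Atoms}\label{sec:two}
We prove Theorem~\ref{thm:two}. The second atom creates a curved family of kinks in the directional derivative at the first atom. Theorem~\ref{thm:structure} then forces $\Omega$ to be flat along the tangents of $a_1$, and this confines an arc of $a_1$ to a hyperplane.

By \eqref{eq:sharp}, $\{\Omega=0\}$ is a proper subspace, so $\Omega\circ a_1$ is positive on a dense open set. If the theorem fails, there is thus an open interval $I$ such that $\Omega$ is positive and $m$-calm at $a_1(\theta)$ for all $\theta\in I$.

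\subsubsection{It suffices to treat $m=n-1$}
Append a row to $A_0$ to obtain a full-rank $B\in\R^{(m+1)\times n}$. Define a seminorm on $\R^{m+1}$ by
\[
\overline\Omega(y)=\min_{Bx=y}\Omega(x).
\]
For $\bar A\in\R^{m\times(m+1)}$ we have $S_{\overline\Omega}(\bar A,b)=B\,S_\Omega(\bar AB,b)$. Hence $\overline\Omega$ robustly recovers $B\Sigma$ at the matrix that deletes the last coordinate. The curves $Ba_1$ and $Ba_2$ are spanning in $\R^{m+1}$.

Let $x_0=a_1(\theta)$ with $\theta\in I$. Since $\ker B\subset\ker A_0$, \eqref{eq:sharp} shows that $S_\Omega(B,Bx_0)=\{x_0\}$ and that $\Omega(x)+\norm{Bx}$ is a norm. In particular $\overline\Omega(Bx_0)>0$. If $y_j\to Bx_0$ and $x_j\in S_\Omega(B,y_j)$, then $(x_j)$ is bounded and its limit points lie in $S_\Omega(B,Bx_0)$. So $x_j\to x_0$.

Suppose in addition that $\bar A_j\to\bar A$, where $\bar A$ has full rank, that $y_j\in S_{\overline\Omega}(\bar A_j,b)$, and that $Bx_0\in S_{\overline\Omega}(\bar A,b)$. Then $x_j\in S_\Omega(\bar A_jB,b)$ and $x_0\in S_\Omega(\bar AB,b)$. For large $j$, the $m$-calmness of $\Omega$ gives
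\[
d\big(y_j,S_{\overline\Omega}(\bar A,b)\big)\le\norm B\,d\big(x_j,S_\Omega(\bar AB,b)\big)\le C\norm{\bar A_j-\bar A}.
\]
So $\overline\Omega$ is $m$-calm at $Bx_0$. We may therefore replace $\Omega$ by $\overline\Omega$ and assume that $m=n-1$. Let $h$ be a unit vector spanning $\ker A_0$.

\subsubsection{The tangents of $a_1$ are flat}
Fix $\theta\in I$ and a sign. Put $x_0=a_1(\theta)$, $v=\pm a_1'(\theta)$ and $\phi=\Omega'(x_0;\cdot)$. For $\sigma>0$, $\eta\in(0,1)$ and small $t>0$, the set $\Sigma$ contains
\[
a_1(\theta\pm t)+t\sigma a_2(\eta)=x_0+t\big(v+\sigma a_2(\eta)\big)+o(t).
\]
Apply \eqref{eq:sharp} at this point with the kernel vector $tsh$. Subtract $\Omega(x_0)$, divide by $t$ and let $t\downarrow0$. Since $\Omega$ is Lipschitz, we obtain
\[
\phi\big(v+\sigma a_2(\eta)+sh\big)\ge\phi\big(v+\sigma a_2(\eta)\big)+\kappa|s|\qquad(s\in\R).
\]
So $\phi$ is not differentiable at any of the points $v+\sigma a_2(\eta)$.

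Suppose that $\phi$ is polyhedral near $v$. Then $\phi(v+z)=\phi(v)+\max_i\ell_i(z)$ for small $z$, with finitely many distinct linear functions $\ell_i$. Taking $\sigma$ small, we see that each $a_2(\eta)$ lies in one of the hyperplanes $\{\ell_i=\ell_j\}$, $i\ne j$. Their preimages under $a_2$ are finitely many closed sets that cover $(0,1)$, so one of them contains an interval. This is impossible, because $a_2$ is spanning.

Hence $v$ is not regular. By Theorem~\ref{thm:structure}(a), both $a_1'(\theta)$ and $-a_1'(\theta)$ are flat at $a_1(\theta)$.

\subsubsection{An arc of $a_1$ lies in a hyperplane}
Write $a=a_1$. At every point, $\Omega\circ a$ has the right derivative $\Omega'(a;a')$ and the left derivative $-\Omega'(a;-a')$. For any real function, the set where both one-sided derivatives exist and differ is countable \cite[Ch.~IX]{Saks}. By flatness, all but countably many points of $I$ therefore belong to one of the relatively closed sets
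\[
E_k=\big\{\theta\in I\mid\Omega\big(a(\theta)+a'(\theta)/k\big)+\Omega\big(a(\theta)-a'(\theta)/k\big)=2\Omega(a(\theta))\big\},\qquad k=1,2,\dots
\]
By Baire's theorem, some $E_k$ contains an open interval $J$.

Fix $\theta_0\in J$ and $u\in\partial\Omega(a(\theta_0))$, and put $f=\Omega-\ip u\cdot\ge0$. For $\theta\in J$, the function $s\mapsto f(a(\theta)+sa'(\theta))$ is affine and nonnegative on $[-1/k,1/k]$. Its slope is thus at most $kf(a(\theta))$ in absolute value. So the locally Lipschitz function $g=f\circ a$ satisfies $|g'|\le kg$ on $J$. Since $g(\theta_0)=0$, Gr\"onwall's inequality gives $g=0$ on $J$. We have shown that
\[
\ip u{a(\theta)}=\Omega(a(\theta))\qquad\text{for all }\theta\in J,\ u\in\partial\Omega(a(\theta_0)).
\]
Finally, $a(\theta_0)\in\Sigma$, so by \eqref{eq:sharp} there are two distinct subgradients $u_1,u_2$ at this point. Then $a(J)\subset(u_1-u_2)^\perp$, although $a$ is spanning. This contradiction proves Theorem~\ref{thm:two}. \qed

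\subsection{Calm Norms Recover One Atom}\label{sec:one}
We prove Theorem~\ref{thm:one}. The plan is to pass finitely many smooth convex hypersurfaces through $\D$, with normals that approximate all subgradients of $\Omega$ along $\D$. Extensions of this kind were studied by Ghomi \cite{Ghomi}. We need only an elementary one, which we construct directly.

Fix $\eps\in(0,1)$, $a\in\D$ and $u\in\partial\Omega(a)$, and put $\bar u=(1-\eps)u+\eps a$. Then $\ip{\bar u}a=1$ and
\begin{equation}\label{eq:expose}
1-\ip{\bar u}q\ge\frac\eps2\norm{q-a}^2\qquad(q\in\D).
\end{equation}
In particular $\bar u\perp T_a\D$. For $p\in\D$, let $\nu(p)$ be the projection of $\bar u$ onto $(T_p\D+\R p)^\perp$, so that $\bar u=a+\nu(a)$. Consider
\[
Q(p,q)=\frac{\ip{\nu(p)}{q-p}}{\norm{q-p}^2}\qquad(p,q\in\D,\ p\ne q).
\]
Inequality \eqref{eq:expose} says that $Q(a,q)\le\frac12-\frac\eps2$.

We claim that $Q(p,q)\le\frac12-\frac\eps4$ for all $p$ near $a$ and all $q\ne p$. Otherwise the bound fails along sequences $p_j\to a$ and $q_j\to q$. Continuity excludes $q\ne a$. If $q=a$, then along a subsequence $Q(p_j,q_j)$ tends to $\frac12\ip{\nu(a)}{\mathrm{II}(\xi,\xi)}$, where $\mathrm{II}$ is the second fundamental form at $a$ and $\xi$ is a unit tangent vector. This number is also the limit of $Q(a,q')$ as $q'\to a$ in the direction $\xi$. So it is at most $\frac12-\frac\eps2$, and the claim follows.

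Choose a smooth $\chi:\D\to[0,1]$ supported near $a$ with $\chi(a)=1$, and set $s(p)=p+\chi(p)\nu(p)$. Then
\[
s(a)=\bar u,\qquad\ip{s(p)}p=1,\qquad\ip{s(p)}{p-q}\ge\frac\eps4\norm{p-q}^2\qquad(p,q\in\D).
\]
Let $\hat s=s/\norm s$, which is Lipschitz on $\D$. For $r>0$, let $H$ be the closed $r$-neighborhood of the convex hull of the origin and the points $q-r\hat s(q)$, $q\in\D$. Then $\D\subset H$. If $r$ is small, then for all $p,q\in\D$ we have $r\le\ip{\hat s(p)}p$ and
\[
\ip{\hat s(p)}{q-r\hat s(q)}+r=\ip{\hat s(p)}q+\frac r2\norm{\hat s(p)-\hat s(q)}^2\le\ip{\hat s(p)}p .
\]
So $s(p)$ is an outer normal to $H$ at $p$.

Let $g$ be the gauge of $H$. Every boundary point $x$ of $H$ lies on a ball of radius $r$ contained in $H$. Hence $g$ is differentiable at $x$, and $g(x+y)\le1+C\norm y^2$ for $y$ tangent to that ball. By \eqref{eq:radial}, which holds for gauges too, $g$ has finite curvature at every nonzero point. On $\D$ we have $g=1$ and $\nabla g=s$.

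The set $\{(a,u)\mid a\in\D,\ u\in\partial\Omega(a)\}$ is compact. We can therefore select finitely many of these gauges $g_j$ so that for each $p\in\D$ and $u\in\partial\Omega(p)$, some $j$ satisfies $\norm{\nabla g_j(p)-u}\le C_0\eps$. Here $C_0$ depends only on $\Omega$. Define
\[
\widetilde\Omega(x)=\max_j\max\{g_j(x),g_j(-x)\}+\eps\norm x .
\]
This is a strictly convex norm. At each nonzero point it has finite curvature and its subdifferential is a polytope. The Euclidean term supplies the quadratic lower bound of Corollary~\ref{cor:strict}, so $\widetilde\Omega$ is calm.

At $p\in\D$ all functions in the maximum equal $1$. Hence $\widetilde\Omega'(p;h)\ge\Omega'(p;h)-(C_0+1)\eps\norm h$, and we take $\eps$ small. The recovery statement follows from Lemma~\ref{lem:sharp} and homogeneity. \qed

\subsection{Semialgebraic Seminorms Can Be Made Almost Calm}\label{sec:almost}
We split the directions at a point into a subspace along which subgradients vary in a Lipschitz way, and its complement. This splitting is in the spirit of the $\mathcal U$-Lagrangian \cite{LOS}. In the complementary directions we add a term whose remainder grows almost linearly.

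\subsubsection{Fast transversal growth gives stability}
\begin{lemma}\label{lem:growth}
Let $\Omega$ be a norm such that $\Omega-\delta\norm\cdot$ is convex for some $\delta>0$. Let $\Psi$ be convex and strictly increasing on $[0,\infty)$, with $\Psi(0)=0$ and $\Psi(t)\le t$ for small $t$. Let $x_0\ne0$. Suppose that a subspace $U$ satisfies, for all small $y$,
\begin{align}
\norm{P_U(u-u_0)}&\le C\norm y\qquad\text{for all }u\in\partial\Omega(x_0+y),\ u_0\in\partial\Omega(x_0),\label{eq:V}\\
R_{x_0}(y)&\ge c\,\Psi\big(c\,d(y,U)\big)-C\norm y^2.\label{eq:G}
\end{align}
If $A_0$ has full rank and $x_0\in S(A_0)$, then $S$ is single-valued near $A_0$, and
\[
\norm{S(A)-x_0}\le C\,\Psi^{-1}(\norm{A-A_0})\qquad\text{for $A$ near $A_0$.}
\]
\end{lemma}

\begin{proof}
The norm $\Omega$ is strictly convex, so solutions are unique. Let $L=\ker A_0$, $\eps=\norm{A-A_0}$ and $S(A)=x_0+y$. Choose $u_0\in\partial\Omega(x_0)$ orthogonal to $L$. As $\ip{u_0}{x_0}>0$, we have $x_0\notin L$.

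The point $x_0+A^\dagger(b-Ax_0)$ is feasible for $A$, so $\Omega(x_0+y)\le\Omega(x_0)+C\eps$. By compactness and uniqueness, $y\to0$ as $\eps\to0$. Lemma~\ref{lem:residual}(a) then gives $u\in\partial\Omega(x_0+y)$ with
\[
d(y,L)+\norm{P_Lu}\le C\eps .
\]
It follows that $\Omega'(x_0;y)\ge\ip{u_0}y\ge-C\eps$, and so $R_{x_0}(y)\le C\eps$.

Any two subspaces satisfy $d(y,L_1\cap L_2)\le C(d(y,L_1)+d(y,L_2))$. The Euclidean part of $\Omega$ gives $R_{x_0}(y)\ge c\,d(y,\R x_0)^2$, and $L\cap\R x_0=\{0\}$. Hence $\norm y^2\le C\eps$. Now \eqref{eq:G} and the concavity of $\Psi^{-1}$ give $d(y,U)\le C\Psi^{-1}(\eps)$. Since $\eps\le\Psi^{-1}(\eps)$, we can write
\[
y=l+z,\qquad l\in L\cap U,\qquad\norm z\le C\Psi^{-1}(\eps).
\]

It remains to bound $l$. Take $u'\in\partial\Omega(x_0+z)$. Near $x_0$, the Hessian of the Euclidean norm is uniformly positive definite on $L$. Together with the monotonicity of $\partial(\Omega-\delta\norm\cdot)$ and \eqref{eq:V}, this gives
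\[
c\norm l^2\le\ip{u-u'}l=\ip ul-\ip{u'-u_0}l\le C(\eps+\norm z)\norm l .
\]
So $\norm l\le C\Psi^{-1}(\eps)$.
\end{proof}

\subsubsection{Subgradients are Lipschitz along the strata}
Let $\Omega$ be a semialgebraic seminorm. We derive \eqref{eq:V} from Theorem~\ref{thm:verdier}. This use of Verdier's condition appears in \cite{BHS,DDJ}.

Apply Theorem~\ref{thm:verdier} to $Y=\{(x,\Omega(x))\mid\norm x=1\}$. If $q=(x,\Omega(x))\in Y$ and $u\in\partial\Omega(x)$, then the linear functional given by $(u,-1)$ attains its maximum over $Y$ at $q$. Hence $(u,-1)\perp T_q$. In particular $T_q$ contains no nonzero vertical vector. The pieces of $Y$ therefore project to a finite partition of the unit sphere into embedded $C^3$ submanifolds $M$.

Let $x_0\in M$, $l\in T_{x_0}M$ and $u_0\in\partial\Omega(x_0)$. The vector $\xi=(l,\ip{u_0}l)$ is tangent to the piece of $Y$ above $M$. For $x$ on the sphere near $x_0$, and $q$ and $u$ as above, we get
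\[
|\ip{u-u_0}l|=|\ip{(u,-1)}\xi|\le C\,d(\xi,T_q)\le C\norm{x-x_0}\norm l .
\]
We also have $|\ip{u-u_0}{x_0}|=|\Omega(x)-\Omega(x_0)-\ip u{x-x_0}|\le C\norm{x-x_0}$. Finally, $\partial\Omega$ is constant along rays. Consequently, at every $x_0\ne0$ the seminorm $\Omega$ satisfies \eqref{eq:V} for each subspace of
\begin{equation}\label{eq:tangent}
T_{x_0/\norm{x_0}}M+\R x_0,\qquad\text{where }x_0/\norm{x_0}\in M .
\end{equation}

\subsubsection{A norm with fast growth across the strata exists}
We now prove Theorem~\ref{thm:almost}. First we choose $\Psi$. Since $\eps/\omega(\eps)\to0$, there is a continuous nondecreasing function $\Psi':[0,\infty)\to[0,1]$, smooth and positive on $(0,\infty)$, with $\Psi'(0)=0$ and
\[
\Psi'(\eps)\ge2\sqrt{\eps/\omega(\eps)}\qquad\text{for small }\eps>0 .
\]
Let $\Psi$ be its primitive with $\Psi(0)=0$. For small $\eps$, the number $t=\sqrt{\eps\,\omega(\eps)}$ is at least $2\eps$, so $\Psi(t)\ge\frac t2\Psi'(\eps)\ge\eps$. Therefore
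\begin{equation}\label{eq:modulus}
\Psi^{-1}(\eps)\le\sqrt{\eps\,\omega(\eps)}=o(\omega(\eps)).
\end{equation}

Next, each $M$ admits a $C^2$ map $F_M:\R^n\to\R^n$ with $F_M(x)=0$ and $\ker DF_M(x)=T_xM$ for all $x\in M$. Indeed, the nearest-point projection $\pi$ onto $M$ is $C^2$ on an open neighborhood $W$ of $M$. Choose countably many smooth functions $\zeta_i\ge0$ with compact support in $W$, such that every point of $M$ has some $\zeta_i>0$. Then take
\[
F_M(x)=\sum_i c_i\,\zeta_i(x)\,(x-\pi(x)),
\]
with $c_i>0$ so small that the series converges in $C^2$.

Let $G_1,\dots,G_k$ list the maps $x\mapsto F_M(\pm x/\norm x)$, over all $M$ and both signs. Define $N(0)=0$ and
\[
N(x)=(k\Lambda+1)\norm x+\sum_{j=1}^kH_j(x),\qquad H_j(x)=\norm x\,\Psi(\norm{G_j(x)}),
\]
where $\Lambda$ is a large constant. The function $N$ is even and positively homogeneous. It is $C^1$ away from $0$, because $\Psi'(0)=0$.

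We check convexity. On a ball containing the ranges of the $G_j$, the convex function $\Psi(\norm\cdot)$ is a supremum of affine functions $\ell$ with uniformly bounded coefficients. Each function $\norm x\,\ell(G_j(x))$ is positively homogeneous and $C^2$ away from $0$. Its Hessian annihilates $x$ and, for $\Lambda$ large, has norm at most $\Lambda/\norm x$. The Hessian of $\norm x$ is $P_{x^\perp}/\norm x$. So adding $\Lambda\norm x$ makes the function convex on every line that misses the origin, and then everywhere by continuity. Taking suprema shows that $H_j+\Lambda\norm\cdot$ is convex. Thus $N$ is a norm and $N-\norm\cdot$ is convex.

If $b=0$, the only solution is $0$ and there is nothing to prove. Otherwise let $x_0\ne0$ be the solution for $\Omega+\delta N$ at $A_0$, and set
\[
J_0=\{j\mid G_j(x_0)=0\},\qquad U=\bigcap_{j\in J_0}\ker DG_j(x_0).
\]
One of these kernels is the space \eqref{eq:tangent}, so $\Omega$ satisfies \eqref{eq:V} for this $U$.

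The Euclidean term of $N$ and the $H_j$ with $j\notin J_0$ are $C^2$ near $x_0$. For $j\in J_0$ we have $H_j(x_0)=0$ and $\nabla H_j(x_0)=0$. Since $\Psi'\le1$, for $j\in J_0$ and $l\in U$ we get
\[
|\ip{\nabla H_j(x_0+y)}l|\le\norm{G_j(x_0+y)}\norm l+C\norm{DG_j(x_0+y)\,l}\le C\norm y\norm l
\]
and
\[
H_j(x_0+y)\ge c\,\Psi(\norm{DG_j(x_0)y})-C\norm y^2 .
\]
Moreover, $\max_{j\in J_0}\norm{DG_j(x_0)y}\ge c\,d(y,U)$. Hence $N$ satisfies \eqref{eq:V} and \eqref{eq:G}. Subdifferentials and remainders are additive, and the remainder of $\Omega$ is nonnegative. So $\Omega+\delta N$ satisfies both conditions as well. Lemma~\ref{lem:growth} and \eqref{eq:modulus} complete the proof. \qed

\begin{proof}[Proof of Proposition~\ref{prop:schatten}]
We may assume that the solution $X_0$ has rank $r\ge1$. Let $U$ be the tangent space at $X_0$ to the manifold of rank-$r$ matrices. For $X=X_0+Y$ near $X_0$, write $X=X'+X''$, where $X'$ is the best rank-$r$ approximation. Then $X'$ depends smoothly on $X$, and $X''=P_{U^\perp}Y+O(\norm Y_F^2)$.

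Every subgradient of $\norm\cdot_*$ or $\norm\cdot_p$ at $X$ is a sum of two terms. The first is formed from the leading $r$ singular values and vectors, and is Lipschitz in $X$. The second is bounded and normal to the rank-$r$ manifold at $X'$, so its projection onto $U$ is $O(\norm Y_F)$. As $\norm\cdot_F$ is smooth near $X_0$, this proves \eqref{eq:V}.

The identity $\norm X_p^p=\norm{X'}_p^p+\norm{X''}_p^p$ gives
\[
c\norm{X''}_F^p\le\norm X_p-\norm{X'}_p\le C\norm{X''}_F^p .
\]
The function $X\mapsto\norm{X'}_p$ is smooth, and by the upper bound it has the same derivative at $X_0$ as $\norm\cdot_p$. The lower bound then gives \eqref{eq:G} with $\Psi(t)=t^p$. Apply Lemma~\ref{lem:growth}.
\end{proof}

\section{Conclusion}\label{sec:conclusion}
Calmness at every full-rank matrix, which polyhedral seminorms enjoy, is compatible with the robust recovery of one atom from a smooth dictionary. For dictionaries that contain a spanning curve, it is incompatible with the robust recovery of two atoms from $m<n$ measurements. For semialgebraic seminorms the loss can be reduced to an arbitrarily slowly growing factor.

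Theorem~\ref{thm:two} concerns a regularizer that is meant to be stable for all measurement matrices of a given size. The matrix at which calmness fails need not be close to the one used for recovery. We verify this by tailoring a norm to a given matrix. The construction borrows Zaj\'{\i}\v{c}ek's description of the kinks of a convex function by differences of convex functions \cite{Zajicek}.

\begin{proposition}
If a seminorm $\Omega$ robustly recovers $\Sigma$ at $A_0$, then so does some norm, depending on $A_0$, whose solution map is single-valued and locally Lipschitz in $(A,b)$ for all $A$ near $A_0$ and all $b$.
\end{proposition}

\begin{proof}
Let $(h_j)$ be an orthonormal basis of $\ker A_0$, and let $\kappa$ be as in \eqref{eq:sharp}. Define
\[
v_j^\pm(b)=\inf_{A_0x=b}\big(\Omega(x)\pm\kappa\ip{h_j}x\big),
\qquad
\Gamma(b)=A_0^\dagger b+\sum_j\frac{v_j^+(b)-v_j^-(b)}{2\kappa}\,h_j .
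\]
The functions $v_j^\pm$ are finite, since $\Omega\ge\kappa\norm\cdot$ on $\ker A_0$. They are sublinear and satisfy $v_j^+(-b)=v_j^-(b)$. So $\Gamma$ is Lipschitz, and
\[
\widehat\Omega(x)=\norm{A_0x}+\sum_j\max\big\{v_j^+(A_0x)-\kappa\ip{h_j}x,\ v_j^-(A_0x)+\kappa\ip{h_j}x\big\}
\]
is a norm. On $\{A_0x=b\}$ it equals a constant plus $\kappa\sum_j|\ip{h_j}{x-\Gamma(b)}|$. By Lemma~\ref{lem:sharp}, it robustly recovers $\Gamma(\R^m)$ at $A_0$.

For $x\in\Sigma$ and $b=A_0x$, \eqref{eq:sharp} shows that all the infima are attained at $x$, so $\Gamma(b)=x$. Thus $\Sigma\subset\Gamma(\R^m)$. Finally, for $A$ near $A_0$ the map $A\Gamma=I+(A-A_0)\Gamma$ is invertible by the contraction principle. Hence $S_{\widehat\Omega}(A,b)=\{\Gamma((A\Gamma)^{-1}(b))\}$, and this point is locally Lipschitz in $(A,b)$.
\end{proof}

Two questions remain. Theorem~\ref{thm:structure}(b) assumes finite curvature, and for $m<n-1$ it does not cover solution sets with more than one point. We therefore do not have a characterization of calmness for all seminorms. Also, we give no lower bound on the size of the neighborhoods in Theorem~\ref{thm:almost} and Proposition~\ref{prop:schatten}. Such a bound would be needed to choose $p$ and $\delta$ at a given level of error in $A$.

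\end{document}
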